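# Utilitarian Algorithm Configuration Against the True Optimum: Minimax Instances and Time for Real Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Utilitarian algorithm configuration tunes an algorithm so as to maximize the expected utility $u$ of its runtime. On continuous parameter spaces, existing utilitarian procedures compete only with the top $\gamma$-quantile of a sampling distribution, at a cost that diverges as $\gamma\to0$. We show that $\gamma=0$ is attainable for every algorithm that uses its $d$ real parameters only through arithmetic and comparisons, and we determine the worst-case cost of every $\gamma\in[0,1/2]$. Suppose the $\ell$-th parameter-dependent operation cannot occur before time $\tau_\ell$. At $\gamma=0$ and constant confidence, the minimax error from $m\ge d$ instances is, up to universal constants, the root mean square of $u(\tau_1),\dots,u(\tau_{\lfloor m/d\rfloor})$. If runs also report the comparisons they make, an anytime procedure, TUP, attains the minimax solver time up to polylogarithmic factors and a constant factor in accuracy. This time is linear in $d$, but can be exponential in the number of comparisons made before utility becomes negligible. We do not count TUP's own computation, which can be exponential in $d$.

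## 1 Introduction

*Algorithm configuration* is the problem of choosing an algorithm's parameters so that it performs well on a distribution of inputs. In its *utilitarian* form, performance is the expectation of a bounded, decreasing function of runtime (Graham et al., 2023a,b). Graham and Leyton-Brown (2025) carried this objective to continuous parameters with their procedure COUP. To do so they gave up the optimum as a target. COUP samples configurations at random and certifies that its answer is within $\epsilon$ of the top $\gamma$-fraction. This can be a large concession, since good configurations may occupy a fraction of the space that is exponentially small in the number of parameters.

In this paper we ask what it costs to compete with the optimum itself. Against an arbitrary black box this is impossible. But a solver is a program, and it must spend time to consult its parameters. A short run can depend on them only coarsely. A long run can depend on them intricately, but earns little utility. The utility function therefore limits the complexity of the configuration problem, and we determine by how much.

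Our results concern algorithms that use their parameters through arithmetic and comparisons. They hold for every utility function and every $\gamma\in[0,1/2]$, and they are worst-case over such algorithms and over instance distributions.

- **Instances.** We find the minimax error from $m$ instances up to a universal constant, at constant confidence (Theorems 1 and 2). Let time be counted in steps and let $u\not\equiv 0$ on $[1,\infty)$. Then $O(d/\epsilon^2)$ instances suffice against the true optimum exactly when $\sum_\ell u(\ell)^2<\infty$. For the log-Laplace utility used with COUP, this improves the $O(d/\epsilon^3)$ given by existing pseudo-dimension bounds to the optimal $\Theta(d/\epsilon^2)$.
- **Time.** When runs report their comparisons, we find the minimax solver time up to polylogarithmic factors and a constant factor in $\epsilon$ (Theorems 3 and 4). It is attained by TUP (Traced Utilitarian Procrastination), which is anytime in $\epsilon$ and spends less when few behaviours are nearly optimal.

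Section 2 reviews earlier work. Section 3 treats instances and Section 4 treats time. Section 5 compares the results with existing guarantees, and Section 6 concludes.

## 2 Background

One line of theory treats configurations as unrelated bandit arms and bounds the time spent running them (Kleinberg et al., 2017; Weisz et al., 2020). UP (Graham et al., 2023b) and COUP belong to this line, as does the refinement of COUP by Graham et al. (2026), which adds tighter confidence bounds and model-guided proposals. All of them handle infinite spaces, if at all, by sampling, and so need $\gamma>0$.

A second line exploits the dependence of an algorithm on its parameters, and bounds the number of instances through the pseudo-dimension (Gupta and Roughgarden, 2017; Balcan et al., 2017, 2021; Bartlett et al., 2022). Its most general tool is due to Goldberg and Jerrum (1995): programs with $d$ real parameters that stop within $r$ arithmetic steps have VC dimension $O(dr)$. Digit extraction shows that this is tight. To use this tool with a utility function, one caps all runs at the time $r$ where utility falls to $\epsilon$, and obtains $O(dr/\epsilon^2)$ instances. Ng and Jordan (2000) argue in essentially this way for policy search under geometric discounting. The resulting bound charges every run for the complexity of the longest one.

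The closest work is that of Balcan et al. (2020). They observe that random sampling can miss every good configuration. Given access to the regions on which capped runtime is constant, they find a finite set containing a near-optimal configuration for a quantile-capped runtime objective. TUP uses the same kind of access. Our contribution is to work with utility and to obtain matching upper and lower bounds.

We borrow several further ideas. Evaluating all candidates on one tree of executions is the trajectory tree method of Kearns et al. (1999). Taking fewer samples at more expensive levels is multilevel Monte Carlo (Giles, 2008). TUP discards candidates by successive elimination (Even-Dar et al., 2002). The proofs use the packing and chaining arguments of Dudley (1978), Assouad's method (see Yu, 1997), and the bandit lower bound of Auer et al. (2002).

The new step is a chaining argument indexed by the *length of the run*. A run stops only once, so different time scales compete for the same instances. Their contributions to the error therefore add in squares.

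## 3 The Case of Scarce Instances

A configuration is a point $a\in\mathbb R^d$. Instances $x_1,x_2,\dots$ are drawn independently from $\mathcal D_J$. An instance includes any random seed, and we take the set of instances to be countable to avoid questions of measurability. The runtime of $a$ on $x$ is $t(a,x)\in[0,\infty]$. The utility function $u:[0,\infty]\to[0,1]$ is nonincreasing, with $\lim_{t\to\infty}u(t)=u(\infty)=0$. We write
$$U_a=\mathbb E\,u(t(a,x)),\qquad \widehat U_a=\frac1m\sum_{j\le m}u(t(a,x_j)).$$
The letters $c$ and $C$ denote positive universal constants that may change from line to line.

**Definition 1 (arithmetic algorithm).** Let $0<\tau_1<\tau_2<\cdots$ tend to infinity. An algorithm is *arithmetic with pace $\tau$* if it depends on $a$ only through a sequence of *tests*, as follows.

- The $\ell$-th test asks whether $q(a)\ge0$ for a polynomial $q$ of degree at most $2^\ell$. It takes place no earlier than time $\tau_\ell$.
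- The instance and the previous answers determine which test comes next and when, or else whether and when the run halts.

This covers every program that applies only $+,-,\times,\div$ and comparisons with constants to values computed from $a$, and never divides by zero. Regard each arithmetic operation as a trivial test. After $\ell-1$ operations, every value is a ratio of polynomials of degree at most $2^{\ell-1}$, and its sign is the sign of their product. So if each operation takes unit time, the *unit pace* $\tau_\ell=\ell$ is always valid. The rest of the program is unrestricted, and it need not halt. We assume that a valid pace is known.

Given a sampling distribution $\mathcal D_{\mathcal A}$ and $\gamma\in(0,1/2]$, Graham and Leyton-Brown (2025) compete with
$$OPT^\gamma=\sup\{\mu:\Pr_{a\sim\mathcal D_{\mathcal A}}[U_a\le\mu]\le1-\gamma\}.$$
We add the case $OPT^0=\sup_{a\in\mathbb R^d}U_a$.

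**Definition 2 ($(\epsilon,\gamma)$-optimal).** A configuration $a$ is *$(\epsilon,\gamma)$-optimal* if $U_a\ge OPT^\gamma-\epsilon$.

Fix $\gamma\in[0,1/2]$ and a failure probability $\delta\in(0,1/2]$. Let $\Lambda=\lfloor\log_2(1/\gamma)\rfloor$, with $\Lambda=\infty$ when $\gamma=0$. The *candidate set* $\mathcal A$ is all of $\mathbb R^d$ when $\gamma=0$. Otherwise it consists of $\lceil\ln(2/\delta)/\gamma\rceil$ independent draws from $\mathcal D_{\mathcal A}$. Define
$$u_\ell=u(\tau_\ell),\qquad v_i=u_{\lceil i/d\rceil},\qquad \rho(m)=\Big(\frac1m\sum_{i=1}^{\min(m,\Lambda)}v_i^2\Big)^{1/2}.$$
Informally, each additional test exposes $d$ more bits of the configuration, and $v_i$ is the utility still available when bit $i$ is exposed. When $\gamma=0$ and $m\ge d$, $\rho(m)$ is within a factor $\sqrt2$ of the root mean square of $u_1,\dots,u_{\lfloor m/d\rfloor}$.

Our first lemma says that the first $r$ tests can be summarized by $O(dr)$ bits, however many instances there are. All proofs are in Appendix A.

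**Lemma 1.** *For any $x_1,\dots,x_m$ and any integer $r\ge1$, there is a set of at most $e^{14dr}$ configurations with the following property. Every $a\in\mathbb R^d$ has a representative in the set whose first $r$ answers agree with those of $a$ on all but at most $4^{-r}m$ of the instances.*

Let $w_1\ge w_2\ge\dots\ge0$. A *score with envelope $w$* is a family of functions $g_a(x)\ge0$ with three properties:

- $g_a(x)$ depends on $a$ only through the answers to the tests.
- It is zero unless the run halts after at least one test.
- It is at most $w_\ell$ if the run halts after exactly $\ell$ tests.

Write $S(w)=\sum_{i=1}^{\Lambda}w_{\lceil i/d\rceil}^2$.

**Lemma 2.** *There is a universal constant $C_0\geq1$ such that, for every score with envelope $w$ and every $0<\delta'\le\delta$, with probability at least $1-\delta'$ conditionally on $\mathcal A$,*
$$\sup_{a\in\mathcal A}\Big|\frac1m\sum_{j\le m}g_a(x_j)-\mathbb E\,g_a(x)\Big|\le C_0\sqrt{\frac{S(w)+w_1^2\ln(1/\delta')}{m}}.$$

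The *utility score* is $g_a(x)=u(t(a,x))$ if the run makes at least one test, and zero otherwise. It has envelope $(u_\ell)$. Runs that make no test do not depend on $a$, so $U_a$ and $\mathbb E\,g_a$ differ by a constant. We can now state the two main theorems of this section.

**Theorem 1.** *For every arithmetic algorithm with pace $\tau$ and every $u$, $\mathcal D_J$, $\mathcal D_{\mathcal A}$ and $m\ge1$, with probability at least $1-\delta$, all $a,a'\in\mathcal A$ satisfy*
$$\big|(\widehat U_a-\widehat U_{a'})-(U_a-U_{a'})\big|\le e_m,\qquad OPT^\gamma-U_a\le e_m+\sup_{a''\in\mathcal A}\widehat U_{a''}-\widehat U_a,$$
*where $e_m=C\big(\rho(m)+u_1\sqrt{\ln(1/\delta)/m}\big)$.*

**Theorem 2.** *For every $d,\tau,u,\gamma$ and $m\ge1$, there are an arithmetic algorithm with pace $\tau$ and a distribution $\mathcal D_{\mathcal A}$ with the following property. For every procedure that sees $m$ instances in full and has unlimited time, there is a $\mathcal D_J$ on which its output $\hat a$ satisfies*
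$$OPT^\gamma-U_{\hat a}\ge\rho(m)/32$$
*with probability at least $1/5$. Each test of the algorithm compares one parameter with a constant.*

Since $\rho(m)\ge u_1/\sqrt m$, the minimax error at constant confidence is $\Theta(\rho(m))$, and maximizing empirical utility attains it. Note that $\rho(m)\to0$ for every utility function, even at $\gamma=0$.

At $\gamma=0$, Theorem 1 holds on all of $\mathbb R^d$ at once. It therefore bounds over-tuning for every search method, however adaptive and however long it reuses the same instances.

To express these results in terms of a target accuracy, let
$$H(\epsilon)=\sum_{i\le\Lambda:\ v_i\ge\epsilon}v_i^2.$$

**Corollary 1.** *A procedure that uses $m$ instances, and is $(\epsilon,\gamma)$-optimal with probability greater than $4/5$ on every problem with pace $\tau$, has $m\ge H(64\epsilon)/(32\epsilon)^2$.*

## 4 The Case of Scarce Time: TUP

Theorem 1 does not say how to search $\mathbb R^d$, and runtimes alone are not enough for this. Consider an algorithm that halts at time $\tau_1$ if $-(a_1-\theta)^2\ge0$ and otherwise runs forever. If $\theta$ is uniform on $[0,1]$, a procedure that sees only runtimes finds it with probability zero. We therefore let runs say more.

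A *traced run* of $a$ on $x$ with captime $\kappa$ costs $\min(t(a,x),\kappa)$. It reveals the tests made before time $\kappa$, their answers, and the runtime if this is less than $\kappa$. Procedures have no other access to instances. *Solver time* is the total cost of all runs.

Every configuration that gives the same answers to the revealed tests has the same trace, so one run evaluates a whole region. To *cover* a set $B$ on $x$ at captime $\kappa$, we repeatedly run a member of $B$ that lies in no region revealed so far. This takes $N(x,\kappa,B)$ runs, the number of distinct traces that $B$ produces.

Define
$$b(t)=\min\big(\Lambda,\ |\{\ell:\tau_\ell\le t\}|\big),\qquad d_\gamma=\min(d,\Lambda),$$
$$W(\epsilon)=\frac{d_\gamma}{\epsilon^2}\,\sup\big\{\,t\,u(t)^2\,2^{b(t)}\ :\ t\ge\tau_1,\ u(t)\ge\epsilon\,\big\},$$
where the supremum of the empty set is zero. We will show that $W$ governs the minimax solver time.

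TUP uses an increasing sequence of captimes. The first is $\kappa_0=\tau_1$. After $\kappa_k$ comes $2\kappa_k$ or the next $\tau_\ell>\kappa_k$ with $\ell\le\Lambda$, whichever is smaller. Thus $b$ is constant on each *level* $[\kappa_k,\kappa_{k+1})$, and $\kappa_k2^{b(\kappa_k)}$ at least doubles from one level to the next. We split the utility score by level:
$$g_{a,k}(x)=g_a(x)\,\mathbf 1[\kappa_k\le t(a,x)<\kappa_{k+1}].$$
A run with captime $\kappa_{k+1}$ reveals $g_{a,k}(x)$.

In phase $p$ we set $\epsilon_p=2^{-p}$, $\delta_p=\delta/(8p^2)$ and $K_p=\min\{k:u(\kappa_k)<\epsilon_p\}$. For $k<K_p$ the sample sizes are
$$m_p=\Big\lceil\frac{4C_0^2\big(H(\epsilon_p)+u_1^2\ln(1/\delta_p)\big)}{\epsilon_p^2}\Big\rceil,$$
$$n_{p,k}=\min\Big\{m_p,\ \Big\lceil\frac{4C_0^2K_p^2\,u(\kappa_k)^2\big(d_\gamma K_p+\ln(K_p/\delta_p)\big)}{\epsilon_p^2}\Big\rceil\Big\}.$$
The first term in the minimum limits the number of instances. The second keeps long runs rare.

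> **Algorithm 1: TUP**
>
> **Input:** instances $x_1,x_2,\dots$; utility $u$; pace $\tau$; $\delta$; $\gamma$ (possibly $0$).
>
> 1. Set $B_1\leftarrow\mathcal A$.
> 2. For $p=1,2,\dots$ until terminated:
>    1. For each $k<K_p$ and $j\le n_{p,k}$, cover $B_p$ on $x_j$ at captime $\kappa_{k+1}$.
>    2. For $a\in B_p$, let $\widehat G_p(a)\leftarrow\sum_{k<K_p}\frac1{n_{p,k}}\sum_{j\le n_{p,k}}g_{a,k}(x_j)$.
>    3. Recommend $a_p\leftarrow\arg\max_{a\in B_p}\widehat G_p(a)$.
>    4. Set $B_{p+1}\leftarrow\{a\in B_p:\widehat G_p(a)\ge\widehat G_p(a_p)-4\epsilon_p\}$.

The function $\widehat G_p$ is constant on each of finitely many regions, so its maximum exists. Its formula makes sense for every $a\in\mathcal A$, including configurations that have been discarded. Let $G(a)=\mathbb E\,g_a(x)$. We call an execution *clean* if
$$G(a)-2\epsilon_p\le\widehat G_p(a)\le G(a)+\epsilon_p\qquad\text{for all }p\text{ and all }a\in\mathcal A.$$

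**Lemma 3.** *An execution of TUP is clean with probability at least $1-\delta/2$.*

Let $\Delta_a=\sup_{a'\in\mathcal A}U_{a'}-U_a$ and $\mathcal A[\eta]=\{a\in\mathcal A:\Delta_a\le\eta\}$. The next lemma shows that a clean execution confines its runs to nearly optimal configurations.

**Lemma 4.** *In a clean execution, $\Delta_{a_p}\le3\epsilon_p$ and $B_p\subseteq\mathcal A[14\epsilon_p]$ for every $p$.*

We can now state the guarantee for TUP and the corresponding lower bound.

**Theorem 3.** *Run TUP on an arithmetic algorithm with pace $\tau$. With probability at least $1-\delta$, for every $p$, the configuration $a_p$ is $(3\epsilon_p,\gamma)$-optimal and phase $p$ takes solver time at most*
$$\sum_{k<K_p}2\kappa_k\sum_{j\le n_{p,k}}N\big(x_j,\kappa_{k+1},\mathcal A[14\epsilon_p]\big).\tag{1}$$
*In every execution, the first $p$ phases use at most $m_p$ instances and solver time at most*
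$$C\,W(\epsilon_p)\,\log^4\!\big(2+W(\epsilon_p)/\tau_1\big)\,\ln^2(2p/\delta).\tag{2}$$

**Theorem 4.** *Fix $d,\tau,u,\gamma$ and $\epsilon>0$ with $W(64\epsilon)>0$. Suppose a procedure using traced runs returns an $(\epsilon,\gamma)$-optimal configuration with probability at least $9/10$, for every arithmetic algorithm with pace $\tau$ and all $\mathcal D_J,\mathcal D_{\mathcal A}$. Then its worst-case expected solver time is at least*
$$c\,W(64\epsilon)\big/\log_2\!\big(W(64\epsilon)/\tau_1\big).$$
*When $\gamma=0$ it is at least $c\,W(64\epsilon)$.*

One procedure is therefore nearly optimal in both resources. Its instance count matches Corollary 1 up to constant factors in the count and the accuracy, apart from an additive $O(u_1^2\ln(p/\delta)/\epsilon_p^2)$. Its solver time matches Theorem 4 up to polylogarithmic factors and a constant factor in accuracy. When $W$ grows exponentially in $1/\epsilon$, that constant factor affects the exponent.

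## 5 Comparison with Existing Guarantees

### 5.1 Instances

Take unit pace, $\gamma=0$ and constant confidence. The log-Laplace utility has a tail proportional to $t^{-\alpha}$. Treating its scale and $\alpha$ as constants, Theorems 1 and 2 give the following numbers of instances as $\epsilon\to0$.

| Tail | Goldberg–Jerrum bound at one captime | Minimax number |
|---|---|---|
| $\alpha>1/2$ | $O(d\,\epsilon^{-2-1/\alpha})$ | $\Theta(d\,\epsilon^{-2})$ |
| $\alpha=1/2$ | $O(d\,\epsilon^{-4})$ | $\Theta(d\,\epsilon^{-2}\log(1/\epsilon))$ |
| $\alpha<1/2$ | $O(d\,\epsilon^{-2-1/\alpha})$ | $\Theta(d\,\epsilon^{-1/\alpha})$ |

The experiments with COUP use $\alpha=1$. COUP cannot finish a phase until its incumbent's confidence interval is narrower than $\epsilon$, and this takes at least $\ln(1/\gamma)/(2\epsilon^2)$ instances. Whenever $\sum_\ell u_\ell^2<\infty$, Theorem 1 shows that this growth in $1/\gamma$ is unnecessary for arithmetic algorithms. A fixed number of instances serves for every $\gamma$, and no traces are needed for this.

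### 5.2 Time

The gap between sampling and tracing can be exponential in $d$. Suppose each instance names a uniformly random coordinate $h$. The run halts at time $\tau_1$ if $a_h$ has a hidden sign $\sigma_h$, and never halts otherwise. Then $OPT^0=u_1$.

Fix any $\mathcal D_{\mathcal A}$. By Hoeffding's inequality and averaging over $\sigma$, there is a $\sigma$ for which a sampled configuration matches three quarters of the signs with probability at most $e^{-d/8}$. Hence $OPT^\gamma\le3u_1/4$ unless $\gamma\le e^{-d/8}$, and COUP must sample at least $e^{d/8}$ configurations before it promises more. At $\gamma=0$, neither $K_p$ nor the captimes depend on $d$. So for fixed $u,\tau,\epsilon,\delta$, TUP's solver time is $O(d)$, on this problem and on every other with the same pace.

The dependence on $\epsilon$ is set by the number of traces. At unit pace with log-Laplace utility, Theorem 4 shows that the worst case at $\gamma=0$ is exponential in $\epsilon^{-1/\alpha}$. If instead the number of traces before time $\kappa$ is polynomial in $\kappa$, the bound (1) gives solver time $d\cdot\mathrm{poly}(1/\epsilon)$.

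Solver time excludes TUP's own work. Finding uncovered configurations and maximizing $\widehat G_p$ amount to enumerating the sign patterns of the revealed polynomials. This takes time polynomial in their number and degree for fixed $d$, but exponential in $d$ (Basu et al., 2006). Polynomial dependence on $d$ is unlikely in general, since three tests per run suffice to encode MAX-3SAT with one clause per instance.

## 6 Conclusion

For arithmetic algorithms, the quantile $\gamma$ is optional. The utility function and the pace determine the minimax number of instances for every $\gamma$, including zero. With traced runs they also determine the minimax solver time, up to the factors stated above.

Several questions remain. Our model excludes operations such as rounding and exponentiation on values computed from the parameters. Our lower bounds are worst-case, and we do not show that (1) is optimal on each problem. Finally, we have run no experiments, and it would be useful to know how many distinct traces the good configurations of real solvers produce.

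## A Deferred Proofs

Besides standard inequalities, we use one published result.

**Sign-pattern bound** (Warren, 1968, in the form given by Goldberg and Jerrum, 1995). *Any $n\ge d$ polynomials of degree at most $D\ge1$ in $d$ real variables realize at most $(8eDn/d)^d$ sign vectors in $\{-,0,+\}^n$.*

We also use the following fact, which we call (F).

> With probability at least $1-\delta/2$, we have $\sup_{a\in\mathcal A}U_a\ge OPT^\gamma$.

This is trivial when $\gamma=0$. Otherwise $\Pr[U_a\le\mu]\le1-\gamma$ for every $\mu<OPT^\gamma$, so $\Pr[U_a<OPT^\gamma]\le1-\gamma$. All draws fall below $OPT^\gamma$ with probability at most $e^{-\ln(2/\delta)}=\delta/2$. We note too that $|\mathcal A|\le3\cdot2^\Lambda\ln(2/\delta)$ when $\gamma>0$.

### Proof of Lemma 1

Call two configurations *far* if their first $r$ answers differ on more than $4^{-r}m$ of the instances. There are finitely many patterns of answers, so there is a finite maximal set of pairwise far configurations. By maximality it contains a representative of every $a$. Let $M$ be its size, assume $M\ge2$, and put $y=(\ln M)/d$.

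Draw $s=\lceil2\cdot4^r\ln M\rceil$ of the instances uniformly with replacement. A given far pair agrees on all of them with probability at most $(1-4^{-r})^s\le M^{-2}$. Hence some draw separates every pair.

The first $r$ tests on these $s$ instances involve at most $s2^r$ polynomials, each of degree at most $2^r$, and their signs determine the answers. Apply the sign-pattern bound with $n=\max(d,s2^r)$, for which $n/d\le8^r(2y+1)$. This gives
$$y\le\ln(8e)+r\ln16+\ln(2y+1).$$
Since $\ln(2y+1)\le y/2+1$, we obtain $y\le14r$. ∎

### Proof of Lemma 2

Write $g_a^{\le r}$ for the score restricted to runs that halt after at most $r$ tests. It is determined by the first $r$ answers.

**The case $\Lambda=\infty$.** Here $S(w)=d\|w\|_2^2$, which we may assume is finite. Fix the instances and view each $g_a$ as a vector in $\mathbb R^m$. For $k\ge0$, let $r_k=2^k$ and let $\pi_k(a)$ be the representative of $a$ given by Lemma 1 with $r=r_k$. Define
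$$h_k(a)=g^{\le r_k}_{\pi_k(a)},\qquad h_{-1}(a)=0,\qquad f_k(a)=h_k(a)-h_{k-1}(a).$$
Once $4^{-r_k}m<1$ we have $h_k(a)=g_a^{\le r_k}$, so $g_a=\sum_kf_k(a)$. As $a$ varies, $f_k(a)$ takes at most $e^{21dr_k}$ values.

Let $s_k(a)$ count the instances on which $a$ halts after more than $r_k/2$ and at most $r_k$ tests. These sets of instances are disjoint for different $k$, so
$$\sum_ks_k(a)\le m.\tag{3}$$
Let $\bar w_k=w_{\lceil r_k/2\rceil}$. Since $w$ is nonincreasing,
$$\sum_kr_k\bar w_k^2\le3w_1^2+4\sum_{\ell\ge2}w_\ell^2\le4\|w\|_2^2.\tag{4}$$

The representatives used in $f_k(a)$ agree with $a$, to their respective depths, outside a set of at most $2\cdot2^{-r_k}m$ instances. On that set the entries of $f_k(a)$ are at most $w_1$ in absolute value. Outside it they are at most $\bar w_k$, and at most $s_k(a)$ of them are nonzero. Therefore
$$\|f_k(a)\|_2\le\bar w_k\sqrt{s_k(a)}+w_1\sqrt{2\cdot2^{-r_k}m}.\tag{5}$$

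Let $\xi$ be uniform on $\{\pm1\}^m$ and let $\lambda\ge0$. By Hoeffding's inequality and a union bound, the inequalities
$$|\langle\xi,f_k(a)\rangle|\le\sqrt{2(22+\lambda)dr_k}\;\|f_k(a)\|_2$$
hold for all $k$ and $a$, except with probability at most $\sum_k2e^{-(1+\lambda)dr_k}\le2e^{-\lambda}$. When they hold, every $a$ satisfies
$$\begin{aligned}
\frac{|\langle\xi,g_a\rangle|}{\sqrt{2(22+\lambda)d}}
&\le\sum_k\sqrt{r_k}\,\bar w_k\sqrt{s_k(a)}+w_1\sqrt m\sum_k\sqrt{2r_k2^{-r_k}}&&\text{(by (5))}\\
&\le2\|w\|_2\sqrt m+3w_1\sqrt m&&\text{(Cauchy–Schwarz, (3), (4))}\\
&\le5\|w\|_2\sqrt m.
\end{aligned}$$
Integrating over $\lambda$ gives $\mathbb E_\xi\sup_a|\langle\xi,g_a\rangle|\le C\|w\|_2\sqrt{dm}$. By symmetrization, the supremum in the lemma has expectation at most $C\|w\|_2\sqrt{d/m}$. Changing one instance changes that supremum by at most $w_1/m$, so McDiarmid's inequality completes this case. The bound holds over all of $\mathbb R^d$.

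**The case $\Lambda<\infty$.** Let $r=\lfloor\Lambda/d\rfloor$. Apply the first case to $g^{\le r}$ with failure probability $\delta'/2$, noting that $d\sum_{\ell\le r}w_\ell^2\le S(w)$.

The remainder $g_a-g_a^{\le r}$ lies in $[0,w_{r+1}]$. By Hoeffding's inequality and a union bound over $\mathcal A$, with probability at least $1-\delta'/2$ its deviations are at most
$$w_{r+1}\sqrt{\frac{\ln(4|\mathcal A|/\delta')}{2m}}\le Cw_{r+1}\sqrt{\frac{\Lambda+\ln(1/\delta')}m}.$$
Every $i\le\Lambda$ has $\lceil i/d\rceil\le r+1$, so $\Lambda w_{r+1}^2\le S(w)$. Adding the two bounds proves the lemma. ∎

### Proof of Theorem 1

Let $g$ be the utility score. If $\Lambda\le m$, apply Lemma 2 to $g$ with $\delta'=\delta/2$. Here $S(w)=m\rho(m)^2$.

If $\Lambda>m$, let $r=\lfloor m/d\rfloor$ and apply Lemma 2 to $g^{\le r}$, for which $S(w)\le m\rho(m)^2$. The remainder lies in $[0,u_{r+1}]$. We have $u_{r+1}\le\rho(m)$, because $v_i\ge u_{r+1}$ for all $i\le m$.

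In both cases, with probability at least $1-\delta/2$, the empirical mean of $g_a$ is within $e_m/2$ of its expectation for every $a\in\mathcal A$. Runs without tests cancel in differences, which gives the first inequality. The second follows from the first by taking the supremum over $a'$ and using (F). ∎

### Proof of Theorem 2

Let $z=\min(m,\Lambda)$ and $\rho=\rho(m)$, and assume $\rho>0$. For $i\le z$, put $\ell_i=\lceil i/d\rceil$ and $h_i=i-d(\ell_i-1)$.

**The algorithm.** Instances are pairs $(i,s)$ with $s\in\{0,1\}$. On such an instance the algorithm bisects $[0,1]$ to locate $a_{h_i}$, making $\ell_i$ tests at times $\tau_1,\dots,\tau_{\ell_i}$. Let $\beta_i(a)$ be the last answer, which is a binary digit of $a_{h_i}$. If $\beta_i(a)=s$, the run halts at time $\tau_{\ell_i}$ and earns $v_i$. Otherwise it never halts.

Every pattern of $(\beta_1,\dots,\beta_z)$ is realized by some configuration. Let $\mathcal D_{\mathcal A}$ be uniform on one configuration per pattern. Each has mass $2^{-z}\ge\gamma$, so $OPT^\gamma=OPT^0$.

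**The distributions.** Let $p_i=v_i^2/(m\rho^2)$, which sum to one, and let $I=\{i\le z:v_i\ge\rho/2\}$. Then
$$\sum_{i\notin I}p_i\le\frac{z}{4m}\le\frac14.$$
Put $\eta_i=\rho/(4v_i)\le1/2$ for $i\in I$, and $\eta_i=0$ otherwise. For $\sigma\in\{0,1\}^z$, draw $i$ with probability $p_i$, and let $s=\sigma_i$ with probability $(1+\eta_i)/2$. Under this distribution,
$$OPT^\gamma-U_a=\sum_{i\in I}p_iv_i\eta_i\,\mathbf 1[\beta_i(a)\ne\sigma_i]=\frac\rho4\sum_{i\in I}p_i\,\mathbf 1[\beta_i(a)\ne\sigma_i].$$

**The bound.** The laws of the sample under two vectors $\sigma$ that differ only at $i\in I$ have KL divergence
$$mp_i\,\eta_i\ln\frac{1+\eta_i}{1-\eta_i}\le3mp_i\eta_i^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is less than $1/3$. So for uniformly random $\sigma$, every procedure has $\beta_i(\hat a)\ne\sigma_i$ with probability at least $1/3$.

The error is at most $R=(\rho/4)\sum_{i\in I}p_i$, and we have just shown that its mean is at least $R/3$. It is therefore at least $R/6\ge\rho/32$ with probability at least $1/5$. The same then holds for some fixed $\sigma$. ∎

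### Proof of Corollary 1

Theorem 2 forces $\rho(m)\le32\epsilon$. Let $z^*$ be the number of $i\le\Lambda$ with $v_i\ge64\epsilon$. If $m\le z^*$, then $\rho(m)\ge64\epsilon$, a contradiction. So $m>z^*$, and $H(64\epsilon)\le m\rho(m)^2\le m(32\epsilon)^2$. ∎

### Proof of Lemma 3

Fix $p$, write $K=K_p$, and condition on $\mathcal A$. Runs of length at least $\kappa_K$ earn less than $\epsilon_p$, so
$$G(a)-\epsilon_p\le\sum_{k<K}\mathbb E\,g_{a,k}\le G(a).$$
It suffices to show that $\widehat G_p(a)$ is within $\epsilon_p$ of the middle term for every $a\in\mathcal A$. This is trivial if $K=0$.

**Levels with $n_{p,k}=m_p$.** These levels use the same instances. Their sum is a score with envelope $w_\ell=u_\ell\,\mathbf 1[\tau_\ell<\kappa_K]$. If $\ell\le\Lambda$ and $\tau_\ell<\kappa_K$, then $\tau_\ell$ is one of $\kappa_0,\dots,\kappa_{K-1}$, and so $u_\ell\ge\epsilon_p$. Hence $S(w)\le H(\epsilon_p)$. By Lemma 2, these levels together deviate by at most $\epsilon_p/2$, except with probability $\delta_p$.

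**The other levels.** Note that $b(\kappa_k)\le k+1\le K$. There are two cases.

- If $b(\kappa_k)<\Lambda$, a run shorter than $\kappa_{k+1}$ makes at most $b(\kappa_k)$ tests. So $g_{a,k}$ has envelope $u(\kappa_k)\mathbf 1[\ell\le K]$, and $S(w)\le u(\kappa_k)^2\min(\Lambda,dK)$.
- If $b(\kappa_k)=\Lambda$, then $\Lambda\le K$. The constant envelope $u(\kappa_k)$ gives $S(w)=u(\kappa_k)^2\Lambda$.

In both cases $S(w)\le u(\kappa_k)^2d_\gamma K$. By Lemma 2, each such level deviates by at most $\epsilon_p/(2K)$, except with probability $\delta_p/K$.

Phase $p$ thus fails with probability at most $2\delta_p$, and $\sum_p2\delta_p\le\delta/2$. The events concern all of $\mathcal A$, so reusing instances across phases is harmless. ∎

### Proof of Lemma 4

Let $G^*=\sup_{a\in\mathcal A}G(a)$, so that $\Delta_a=G^*-G(a)$. We first show by induction that $\mathcal A[\epsilon_p]\subseteq B_{p+1}$.

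Let $a\in\mathcal A[\epsilon_p]$. Then $a\in B_p$, by the induction hypothesis or because $B_1=\mathcal A$. Moreover,
$$\begin{aligned}
\widehat G_p(a)&\ge G^*-3\epsilon_p&&\text{(clean)}\\
&\ge G(a_p)-3\epsilon_p&&\text{(supremum)}\\
&\ge\widehat G_p(a_p)-4\epsilon_p&&\text{(clean)},
\end{aligned}$$
so $a$ survives.

It follows that $B_p$ contains configurations with arbitrarily small gap, and hence $\widehat G_p(a_p)\ge G^*-2\epsilon_p$. This gives $G(a_p)\ge G^*-3\epsilon_p$. It also shows that each $a\in B_{p+1}$ has
$$G(a)\ge\widehat G_p(a_p)-5\epsilon_p\ge G^*-7\epsilon_p=G^*-14\epsilon_{p+1}.$$
The inclusion for $B_1$ is trivial, because all gaps are at most one. ∎

### Proof of Theorem 3

With probability at least $1-\delta$, the execution is clean and (F) holds. Lemma 4 then shows that every $a_p$ is $(3\epsilon_p,\gamma)$-optimal. Each run at level $k$ costs at most $\kappa_{k+1}\le2\kappa_k$, and $B_p\subseteq\mathcal A[14\epsilon_p]$, which gives (1). The bound on instances holds because $m_p$ is nondecreasing in $p$.

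For (2), write $K=K_p$ and assume $K\ge1$, since otherwise no runs have been made. Fix $k<K$. If $b(\kappa_k)<\Lambda$, at most $b(\kappa_k)$ tests precede time $\kappa_{k+1}$, so there are at most $2^{b(\kappa_k)}$ traces. If $b(\kappa_k)=\Lambda$, there are at most $|\mathcal A|$ traces. In both cases,
$$N(x_j,\kappa_{k+1},B_p)\le3\ln(2/\delta)\,2^{b(\kappa_k)}.$$
Since $u(\kappa_k)\ge\epsilon_p$, the ceiling in the definition of $n_{p,k}$ costs only a constant factor, and
$$n_{p,k}\le CK^3d_\gamma\ln(2p/\delta)\,u(\kappa_k)^2/\epsilon_p^2.$$
Each level therefore takes time at most $CK^3\ln^2(2p/\delta)\,W(\epsilon_p)$, and there are $K$ levels.

For $q\le p$ we have $K_q\le K$ and $W(\epsilon_q)\le4^{q-p}W(\epsilon_p)$. The first $p$ phases thus take time at most $CK^4\ln^2(2p/\delta)\,W(\epsilon_p)$. Finally, $\kappa_k2^{b(\kappa_k)}$ starts at $2\tau_1$ and at least doubles at each level, so
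$$W(\epsilon_p)\ge\kappa_{K-1}2^{b(\kappa_{K-1})}\ge2^K\tau_1.$$
Hence $K\le\log_2(W(\epsilon_p)/\tau_1)$, which proves (2). ∎

### Proof of Theorem 4

Fix $t\ge\tau_1$ with $v=u(t)\ge64\epsilon$. Put
$$b=b(t),\qquad M=2^b\ge2,\qquad d'=\min(d,\lfloor\Lambda/b\rfloor)\ge1,\qquad\eta=16\epsilon/v\le1/4.$$

**The problem.** An instance is a pair $(h,y)$, where $h$ is uniform on $\{1,\dots,d'\}$ and $y\in\{0,1\}^M$. The algorithm makes $b$ bisection tests on $a_h$ at times $\tau_1,\dots,\tau_b$. These place $a_h$ in one of $M$ cells, which we call $s_h(a)$. The run halts at time $t$ if $y_{s_h(a)}=1$, and otherwise never halts.

Given $h$, the entries of $y$ are independent. Entry $\sigma_h$ has mean $1/4+\eta$ and the others have mean $1/4$. We draw the hidden indices $\sigma_1,\dots,\sigma_{d'}$ independently and uniformly.

Let $\mathcal D_{\mathcal A}$ be uniform on one configuration for each of the $2^{bd'}\le2^\Lambda$ combinations of cells. Then $OPT^\gamma=OPT^0$, and
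$$OPT^\gamma-U_a=\frac{16\epsilon}{d'}\,\big|\{h:s_h(a)\ne\sigma_h\}\big|.$$
An $(\epsilon,\gamma)$-optimal output is wrong on at most a $1/16$ fraction of the coordinates. So the expected fraction of wrong coordinates is at most $1/10+1/16$.

**Reduction to a bandit.** Reveal the label $h$ of every instance for free. A run with captime at most $t$ says nothing about $y$. A run with a larger captime costs at least $t$ and reveals one entry of $y$. If that entry has not been seen before, call the run a *pull* for coordinate $h$.

Let $Q$ be the expected total number of pulls, so that the expected solver time is at least $tQ$. We may assume $Q<\infty$. Put $q=20Q/d'$. By Markov's inequality, the probability that a coordinate receives more than $q$ pulls is at most $1/20$ on average over coordinates. Hence some coordinate $h$ is identified correctly using at most $q$ pulls with probability at least
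$$1-\tfrac1{10}-\tfrac1{16}-\tfrac1{20}=0.7875.$$
Simulate the other coordinates internally, and stop with an arbitrary guess if the number of pulls for $h$ is about to exceed $q$. This yields a procedure for an $M$-armed bandit that makes at most $q$ pulls and finds the better arm with probability at least $0.7875$.

**The bandit bound.** Let $\Pr_s$ be the law when arm $s$ is the better one, and $\Pr_0$ the law when all arms have mean $1/4$. Let $N_s$ count the pulls of arm $s$. The divergence between Bernoulli distributions with means $1/4$ and $1/4+\eta$ is at most $16\eta^2/3$. The chain rule and Pinsker's inequality give
$$\Pr\nolimits_s[\text{output }s]\le\Pr\nolimits_0[\text{output }s]+\sqrt{\tfrac83\,\eta^2\,\mathbb E_0N_s}.$$
Averaging over $s$ and applying Jensen's inequality,
$$0.7875\le\frac1M+\sqrt{\frac{8\eta^2q}{3M}}.$$
Since $M\ge2$, we get $q\ge M/(33\eta^2)$. For some $\sigma$, the expected solver time is therefore at least
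$$tQ=\frac{t\,d'q}{20}\ge c\,\frac{d'\,t\,u(t)^2\,2^{b(t)}}{\epsilon^2}.$$

If $\gamma=0$, then $d'=d$, and taking the supremum over $t$ gives $cW(64\epsilon)$. In general $d'\ge d_\gamma/(2b)$. Also $b\le\log_2(W(64\epsilon)/\tau_1)$, because $W(64\epsilon)\ge t2^b\ge\tau_12^b$. Taking the supremum over $t$ completes the proof. ∎
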